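# Buying Low and Selling High Repeatedly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which payoffs an online trader can guarantee as a function of repeated upcrossings of an adversarial price. Koolen and Vovk solved this problem for a single upcrossing and left repeated trading open. We show that one martingale is the worst case for all guarantees at once, which yields an exact criterion and an optimal strategy for any number of trades. For guarantees in terms of the best return above a price floor, the criterion becomes an explicit integral. For general guarantees, it is #P-hard to evaluate already with two round trips. As an application of oscillating martingales, we find the horizon-free minimax regret for tracking the best of $N$ experts with $k$ switches under log loss, up to an additive $\ln N+\frac12\ln k+2$.

## 1 Introduction

Bounds on the oscillations of a martingale are usually proved by trading. Buying below $a$ and selling above $b$ earns money on every upcrossing of $[a,b]$. Nobody can expect to profit from a martingale, so upcrossings must be rare [Doo53, Dub62]. In online learning the strategy itself is of interest, because it works on every price sequence. If the price is the likelihood ratio of two predictors, then trading moves weight between them, and the logarithm of the capital is the log loss saved.

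This strategy needs to know $a$ and $b$. What can be guaranteed for all price levels at once? For a single sale, Dawid et al. [DRS+11] showed that unit capital secures an increasing function $F$ of the maximal price iff $\int_1^\infty F(y)y^{-2}\,dy\le1$. Koolen and Vovk [KV14] found the exact criterion for one purchase followed by one sale. They left iterated trading, with a fixed or an unrestricted number of trades, for future work. For that problem we know of bounds for particular strategies [KR13] and of competitive ratios for prices confined to a bounded range [Fun17], but of no characterization.

We solve the problem using a process that resembles those of Leike and Hutter [LH14]. They construct martingales that waste nothing when they oscillate: an upcrossing ends exactly on its target, a failed attempt ends at zero, and downcrossings succeed almost surely. For any given interval, such a process turns Dubins' inequality into an equality. In Section 4 we show that Brownian motion has this extremal property for all families of upcrossing sequences simultaneously. Hence the capital needed for any guarantee is its expected Brownian payoff.

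The argument is short and has classical relatives. Martingales can be embedded in Brownian motion [Mon72], concave value functions yield pathwise strategies [BN14], and Brownian prices are known for time-invariant claims on *continuous* paths [Vov12, BCH+17]. Our prices may jump arbitrarily.

In Section 5 we evaluate the criterion. Let $y$ be the best return of $k$ round trips above a price floor. We compute the exact capital needed to secure $F(y)$, and find that it is finite iff
$$\int_1^\infty F(y)\,(\ln y)^{2k-2}\,y^{-2}\,dy<\infty .$$
We also compute the capital needed against a benchmark that trades without limit but pays fees. In Section 6 we show that no efficiently computable formula covers all guarantees, unless #P-hard problems can be solved in polynomial time.

Our application is tracking the best expert. The standard bound for $k$ switches among $N$ experts in $T$ rounds is about $k\ln(eNT/k)$ [HW98], and Fixed Share is optimal among adaptive regret bounds that depend on time [AKCV16]. Such bounds grow even in rounds where all experts agree. In Section 7 we replace $T$ by the comparator's advantage over the average expert and determine the minimax regret. The upper bound uses the projection algorithm of Herbster and Warmuth [HW01]. What is new is an oscillating martingale that matches it.

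## 2 Prices, Strategies, and Martingales

An adversary chooses positive prices $p_0=1,p_1,p_2,\dots$. A *strategy* maps each history $p_{0:t}$ to a number $s_t$ of shares, and its capital evolves by
$$K_{t+1}=K_t+s_t(p_{t+1}-p_t).$$
Keeping the capital nonnegative on all sequences forces $0\le s_tp_t\le K_t$, so the trader neither borrows nor sells short.

Our lower bounds rest on the following standard fact.

**Lemma 1 (Optional stopping [Dur10, Thm. 5.7.6]).** *Suppose the prices form a martingale with finitely many outcomes per round. If a strategy keeps its capital nonnegative, then $\mathbb E[K_\tau]\le K_0$ for every almost surely finite stopping time $\tau$. The same holds with several assets.*

Let $B^x$ be Brownian motion started at $x>0$ and observed strictly before it first hits $0$. Put $B:=B^1$. For $0\le a<x<b$,
$$\Pr[B^x\text{ reaches }b\text{ before }a]=\frac{x-a}{b-a}.\tag{1}$$
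For $h>0$ we write
$$\lambda:=\frac1{e^h-1},\qquad \mu:=\frac1{1-e^{-h}},\qquad\text{so that}\quad \mu-\lambda=1,\quad \frac\lambda\mu=e^{-h}.$$

**Lemma 2 (Drawdowns [Tay75, Leh77]).** *Let $y\ge0$. The probability that $B^x$ reaches $xe^y$ before falling to $e^{-h}$ times its running maximum is $e^{-\mu y}$. The probability that it reaches $xe^{-y}$ before rising to $e^h$ times its running minimum is $e^{-\lambda y}$.*

Consider a level that descends continuously and is interrupted by upward jumps. The jumps occur at Poisson rate $\lambda$ per unit of descent, and their sizes are independent exponentials with rate $\mu$. A *busy period* starts with a jump and ends when the level is back where that jump began.

**Lemma 3 (Busy periods [Tak62]).** *The probability that $j\ge1$ independent busy periods contain $n\ge j$ jumps in total, with total size in $dt$, is $b_{j,n}(t)\,dt$, where*
$$b_{j,n}(t):=\frac{j\,\mu^n\lambda^{n-j}}{n!\,(n-j)!}\;t^{2n-j-1}e^{-(\lambda+\mu)t}.$$

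Appendix A.2 contains proofs of Lemmas 2 and 3.

## 3 Repeated Upcrossings

**Definition 4 (Plan).** A *plan* with $|z|=k\ge0$ round trips is a tuple $z=(a_1,b_1,\dots,a_k,b_k)$ with $0<a_i<b_i$. A path $p$, in discrete or continuous time, *executes* $z$ iff there are times $s_1\le t_1\le s_2\le\dots\le t_k$ with $p_{s_i}\le a_i$ and $p_{t_i}\ge b_i$ for all $i$.

**Definition 5 (Guarantee).** A *guarantee* is any function $G$ from plans to $[0,\infty)$. A strategy *attains* $G$ iff $K_t\ge G(z)$ for every history $p_{0:t}$ and every plan $z$ that this history executes. The infimum of the initial capitals from which $G$ can be attained is denoted $\operatorname{cost}(G)$.

Every history executes the empty plan, so attaining a guarantee includes keeping the capital nonnegative. The setting of [KV14] is the case of plans with one round trip.

For a finite set $\mathcal Z$ of plans, let $G_{\mathcal Z}(p)$ be the largest $G(z)$ over the plans $z\in\mathcal Z$ executed by $p$, or $0$ if there is none. Deleting part of a path cannot increase $G_{\mathcal Z}$.

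The times in Definition 4 can be chosen greedily, and they are then stopping times. Hence (1) and the strong Markov property give
$$\Pr[B\text{ executes }z]\le\prod_{i}\frac{a_i}{b_i}.\tag{2}$$
A single plan is easy to handle, because the trader can simply follow it. The difficulty is to serve many plans with the same capital.

## 4 Maximally Oscillating Martingales

For a finite, possibly empty sequence $p$ of prices, let $pB^x$ denote $p$ followed by $B^x$. Define
$$V(p,x):=\sup_{\mathcal Z\text{ finite}}\mathbb E\big[G_{\mathcal Z}(pB^x)\big]\in[0,\infty].$$

**Theorem 6 (The cost of a guarantee).** *For every guarantee $G$,*
$$\operatorname{cost}(G)=\sup_{\mathcal Z\text{ finite}}\mathbb E\big[G_{\mathcal Z}(B)\big].$$
*If this value is finite, then $G$ is attained from exactly this capital by taking $s_t$ to be the right derivative of $x\mapsto V(p_{0:t},x)$ at $x=p_t$.*

*Proof.* We first analyze the strategy and then construct a matching adversary.

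*Claim 1: $V(p,\cdot)$ is concave on $(0,\infty)$.* Let $x=\theta x_1+(1-\theta)x_2$ with $0<x_1<x<x_2$. By (1), $B^x$ leaves $(x_1,x_2)$ at $x_1$ with probability $\theta$. Delete the part of $B^x$ before this exit. The strong Markov property gives
$$\mathbb E[G_{\mathcal Z}(pB^x)]\ge\theta\,\mathbb E[G_{\mathcal Z}(pB^{x_1})]+(1-\theta)\,\mathbb E[G_{\mathcal Z}(pB^{x_2})].$$
All three terms increase with $\mathcal Z$, and the union of two finite sets is finite. So the inequality passes to the suprema.

*Claim 2: If $K_0=V(\text{empty},1)<\infty$, then the strategy is well defined and $K_t\ge V(p_{0:t-1},p_t)$ for all $t$.* The inequality holds for $t=0$. Assume it for $t$. Repeating a price does not change which plans are executed, so
$$V(p_{0:t},p_t)=V(p_{0:t-1},p_t)\le K_t<\infty .$$
A concave function from $(0,\infty)$ to $[0,\infty]$ that is finite at one point is finite everywhere. Thus $s_t$ exists, and by concavity
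$$K_{t+1}\ge V(p_{0:t},p_t)+s_t(p_{t+1}-p_t)\ge V(p_{0:t},p_{t+1}).$$

If $p_{0:t}$ executes $z$, then $V(p_{0:t-1},p_t)\ge G(z)$. So Claim 2 shows that the strategy attains $G$.

*Claim 3: Every strategy attaining $G$ has $K_0\ge\mathbb E[G_{\mathcal Z}(B)]$ for all finite $\mathcal Z$.* Let $\Lambda$ consist of $1$, all entries of the plans in $\mathcal Z$, and two levels $\varepsilon$ and $1/\varepsilon$ that lie below and above all of these. Record the successive levels of $\Lambda$ visited by $B$, omitting immediate repetitions, and stop at $\varepsilon$ or $1/\varepsilon$. By (1), this gives a martingale $X_0,\dots,X_\tau$ with two outcomes per round and $\tau<\infty$ almost surely.

If $B_s\le a$ with $a\in\Lambda$, then by continuity the level most recently visited at time $s$ is at most $a$. The corresponding statement holds for $B_t\ge b$. Hence $X$ executes every plan in $\mathcal Z$ that the stopped path of $B$ executes. Playing the strategy against $X$, we get from Lemma 1
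$$K_0\ge\mathbb E[K_\tau]\ge\mathbb E\big[G_{\mathcal Z}(B\text{ stopped at }\varepsilon\text{ or }1/\varepsilon)\big].$$
Let $\varepsilon\to0$ and use monotone convergence. ∎

For a guarantee with countable support, Theorem 6 reads
$$\operatorname{cost}(G)=\mathbb E\big[\sup\{G(z): B\text{ executes }z\}\big].$$

**Remark 7 (One round trip).** Suppose $G$ is supported on finitely many plans $(a,b)$ with $a\le1$. Fix $y>0$ and consider the plans with $G>y$. Let $a_1>\dots>a_n$ be their purchase levels and put $a_{n+1}:=0$. Let $\beta_i$ be the least sale level among those with purchase level at least $a_i$.

The path $B$ avoids all these plans iff, for each $i$, after first reaching $a_i$ it reaches $a_{i+1}$ before $\beta_i$. Therefore
$$\operatorname{cost}(G)=\int_0^\infty\Big(1-\prod_{i=1}^n\frac{\beta_i-a_i}{\beta_i-a_{i+1}}\Big)\,dy,$$
where the product depends on $y$. This is the criterion of [KV14] for finitely many plans.

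## 5 Explicit Costs

The natural benchmark is the log return $r(z):=\sum_i\ln(b_i/a_i)$. Fix a *floor* $m=e^{-\ell}$ with $\ell\ge0$, and call a plan *admissible* iff all $a_i\ge m$. The price may fall below the floor, but the benchmark never pays less than $m$.

For a nondecreasing $H:\mathbb R\to[0,\infty)$ we consider two guarantees, both zero on the plans not mentioned:

- $G_k(z):=H(r(z))$ for admissible $z$ with $|z|\le k$.
- $G^h(z):=H(r(z)-h|z|)$ for all admissible $z$. Here the benchmark pays a logarithmic fee $h>0$ per round trip.

With $\lambda$, $\mu$ and $b_{j,n}$ depending on $h$ as in Section 2, define
$$q_j(h):=\frac{e^{-\lambda\ell}}{\mu}\sum_{i=0}^j\frac{(\lambda\ell)^i}{i!}\,e^{-(j-i)h},\qquad f_n(h,t):=\sum_{j=1}^n q_j(h)\,b_{j,n}(t).$$

**Theorem 8 (Guarantees in terms of the return).** *For every $h>0$ and $k\ge1$,*
$$\operatorname{cost}(G^h)=q_0(h)H(0)+\sum_{n=1}^\infty\int_0^\infty H(t)f_n(h,t)\,dt,\qquad \operatorname{cost}(G_k)=\int_0^\infty H\,d\Phi_k,$$
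*where $\Phi_k$ is the continuous distribution function*
$$\Phi_k(r):=q_0(r/k)+\sum_{n=1}^{k-1}(k-n)\int_0^{r/k}f_n(h,r-kh)\,dh\qquad(r>0).$$

*Proof.* Let $Y_t:=\max\{\ln(B_t/m),0\}$. This path starts at $\ell$, is uniformly continuous, and is eventually zero. Put $R_0:=0$ and
$$R_k:=\sup_{s_1\le t_1\le\dots\le s_k\le t_k}\ \sum_{i=1}^k(Y_{t_i}-Y_{s_i}),\qquad S_h:=\sup_{k\ge0}\,(R_k-kh).$$
We find the law of $S_h$ from a queue, and then the law of $R_k$ by convex duality.

Divide time into alternating phases, beginning with a falling one. A *falling phase* ends when $Y$ is $h$ above its minimum over the phase. A *rising phase* ends when $Y$ is $h$ below its maximum over the phase. There are finitely many phases, and the last is a falling phase that never ends. Let $U_h$ be the number of rising phases.

During a falling phase, let $L_t$ be the running minimum of $Y$ over that phase. During a rising phase, let $L_t$ be the running maximum over that phase, minus $h$.

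*Claim 1: $S_h$ equals the total rise of $L$, and $S_h=R_{U_h}-hU_h$.* The path $L$ is continuous and satisfies $L\le Y\le L+h$. So $Y_t-Y_s-h\le L_t-L_s$, and $S_h$ is at most the total rise of $L$. Conversely, buy at the minimum of each completed falling phase and sell at the maximum of the next rising phase. These $U_h$ round trips gain the total rise of $L$ plus $hU_h$.

*Claim 2: $\Pr[U_h=0]=q_0(h)$, and $\Pr[U_h=n,\,S_h\in dt]=f_n(h,t)\,dt$ for $n\ge1$.* Apply Lemma 2 and the strong Markov property at the start of each phase. A rising phase raises $L$ by an exponential amount with rate $\mu$. A falling phase lowers $L$ by an exponential amount with rate $\lambda$, unless $L$ reaches $0$ first. In that case $B$ is at $m$, and by (1) another rising phase follows with probability $e^{-h}$.

Viewing each rising phase as a jump, we obtain the process of Lemma 3. Let $J$ count the busy periods that are not contained in another one. A Poisson number of them, with mean $\lambda\ell$, start on the way down from $\ell$ to $0$. An independent number start at $0$, and this number equals $i$ with probability $e^{-ih}/\mu$. Thus $\Pr[J=j]=q_j(h)$. Given $J$, these busy periods are independent with the law described in Lemma 3, and the claim follows.

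*Claim 3: $R_k=\inf_{h>0}(S_h+kh)$.* The inequality $\le$ holds by definition. For the converse we show that $R_k$ is concave in $k$.

Take schedules with $k-1$ and $k+1$ round trips. Sort their pooled purchase times as $s_1\le\dots\le s_{2k}$ and their pooled sale times as $t_1\le\dots\le t_{2k}$. At any time, the number of purchases made exceeds the number of sales made by $0$, $1$ or $2$. Hence $s_i\le t_i\le s_{i+2}$. The odd indices and the even indices therefore form two schedules of $k$ round trips with the same combined gain. This gives $R_{k-1}+R_{k+1}\le2R_k$.

If $h:=R_k-R_{k-1}$ is positive, concavity yields $S_h=R_k-kh$. Otherwise $R_j\le R_k$ for all $j$, and we let $h\to0$.

*Claim 4: $R_k$ has distribution function $\Phi_k$.* The function $C(h):=S_h+kh$ is convex and tends to infinity as $h\to\infty$. Its infimum is $R_k$ by Claim 3. By Claim 1, $k-U_h$ is a subgradient at $h$, so $C'(h)=k-U_h$ for almost all $h$. Substituting $r=C(h)$ on the interval where $C$ increases, we get for every measurable $\varphi\ge0$
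$$\int_{R_k}^\infty\varphi(r)\,dr=\int_0^\infty\max\{k-U_h,0\}\;\varphi(S_h+kh)\,dh .$$
Take expectations and use Claim 2, noting that $S_h=0$ when $U_h=0$:
$$\int_0^\infty\!\varphi(r)\Pr[R_k\le r]\,dr=\int_0^\infty\!\Big(kq_0(h)\varphi(kh)+\sum_{n=1}^{k-1}(k-n)\!\int_0^\infty\! f_n(h,t)\varphi(t+kh)\,dt\Big)dh .$$
The right side is $\int_0^\infty\varphi(r)\Phi_k(r)\,dr$. So $\Pr[R_k\le r]=\Phi_k(r)$ for almost all $r>0$.

The function $\Phi_k$ is continuous by dominated convergence, because the factor $e^{-(\lambda+\mu)(r-kh)}$ dominates all powers of $\lambda$ and $\mu$ as $h\to0$. Hence equality holds for all $r>0$. There is no atom at $0$, since $\Pr[R_k=0]\le\Pr[R_1\le r]=q_0(r)\to0$ as $r\to0$.

*Claim 5: $\operatorname{cost}(G_k)=\mathbb E[H(R_k)]$ and $\operatorname{cost}(G^h)=\mathbb E[H(S_h)]$.* An admissible plan $z$ executed by $B$ has $r(z)\le R_{|z|}$, so Theorem 6 gives $\le$ in both cases.

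Conversely, consider the countably many admissible plans whose levels have the form $me^x$ with $x$ rational. Among those executed by $B$, the supremum of $r(z)$ over $|z|\le k$ is $R_k$, and the supremum of $r(z)-h|z|$ is $S_h$. The value $0$ is attained by the empty plan. Neither $R_k$ nor $S_h$ has an atom in $(0,\infty)$, so the countably many discontinuities of $H$ do not matter. Theorem 6 now gives $\ge$.

Claims 2, 4 and 5 together prove the theorem. ∎

For $k=1$ we get $\Phi_1(r)=(1-e^{-r})\exp(-\ell/(e^r-1))$. At $\ell=0$ this is the criterion of [DRS+11]. As $\ell\to\infty$ the cost tends to $\sup H$, so without a floor no strategy improves on holding cash.

The quantity $S_h$ is the upward truncated variation, whose connection to trading with fees is due to Łochowski [Łoc11]. The division into phases goes back to Neveu and Pitman [NP89].

**Corollary 9 (Integral test for $k$ round trips).** *The cost of $G_k$ is finite iff $\int_0^\infty H(r)\,r^{2k-2}e^{-r}\,dr<\infty$.*

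*Proof.* Since $H$ is nondecreasing, it suffices to show that $\Pr[R_k>r]=\Theta(r^{2k-2}e^{-r})$ as $r\to\infty$, with constants depending on $k$ and $\ell$.

For the lower bound take $h=\ln r$. If $U_h=k$, then $R_k=S_h+kh$. Keeping only the term $j=1$ and using $q_1(h)\ge e^{-\lambda\ell}\lambda/\mu^2$, we have
$$f_k(h,t)\ge\frac{e^{-\lambda\ell}\mu^{k-2}}{k!\,(k-1)!}\,\lambda^kt^{2k-2}e^{-t-2\lambda t}.$$
For $r-kh<t<r-kh+1$ and large $r$, we have $t\ge r/2$, $\lambda t=O(1)$ and $\lambda^ke^{-t}\ge e^{-r-1}$. Integrating over these $t$ gives the bound.

For the upper bound, take a schedule on which $Y$ gains more than $r$. Round its purchase levels $x_i$ up and its sale levels $y_i$ down to integers, losing at most $2k$. Drop the trips with $y_i\le x_i$, merge consecutive trips with $x_{i+1}>y_i$, and replace $x_1$ by $\min\{x_1,\lceil\ell\rceil\}$. These steps do not decrease the gain, and $B$ still executes the plan with levels $me^{x_i},me^{y_i}$.

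This plan has at most $k$ trips and an integer gain $n\ge r-2k$, and all $x_i,y_i$ lie in $[0,n+\lceil\ell\rceil]$. Given $n$, there are $O(1)$ choices for $x_1$, and the last level is determined by the others. So there are $O(n^{2k-2})$ such plans. By (2), each is executed with probability at most $e^{-n}$. Summing over $n$ completes the proof. ∎

In terms of the return $y=e^r$, a trader can secure a constant multiple of $y/(\ln y)^{2k-1+\varepsilon}$ for large $y$, for every $\varepsilon>0$. No positive multiple of $y/(\ln y)^{2k-1}$ can be secured.

**Corollary 10 (Unlimited trading with fees).** *Let $H(r)=e^{\eta r}$ with $\eta>0$. The cost of $G^h$ is finite iff $\eta\le\tanh(h/4)$. In that case it equals $e^{(\theta-\lambda)\ell}/(\mu-\theta)$, where $\theta$ is the smaller root of $\theta^2-(\lambda+\mu-\eta)\theta+\lambda\mu$.*

*Proof.* The cost is $\sum_jq_j(h)\psi^j$, where $\psi:=\sum_n\int_0^\infty e^{\eta t}b_{1,n}(t)\,dt$. If $\eta\ge\lambda+\mu$, then $\psi=\infty$. Otherwise
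$$\psi=\sum_{n\ge1}\frac{(2n-2)!}{n!\,(n-1)!}\cdot\frac{\mu^n\lambda^{n-1}}{(\lambda+\mu-\eta)^{2n-1}}.$$
This Catalan series converges iff $\eta\le(\sqrt\mu-\sqrt\lambda)^2=\tanh(h/4)$. In that case $\lambda\psi=\theta\le\sqrt{\lambda\mu}<\mu$. The Poisson and geometric generating functions then give the stated value. ∎

## 6 Hardness of Two Round Trips

By Remark 7, the cost of a finite list of single round trips can be computed in polynomial time. One more round trip changes this.

**Theorem 11 (Hardness).** *Computing $\operatorname{cost}(G)$ is #P-hard when $G$ is the indicator of a given finite list of plans with two round trips and rational entries.*

*Proof.* We reduce from counting the independent sets of a graph on $\{1,\dots,n\}$, which is #P-complete [PB83]. Let $\varepsilon:=2^{-n-2}/n$. For each edge $\{i,j\}$ with $i<j$, list the plan $(\varepsilon^i,2\varepsilon^i,\varepsilon^j,2\varepsilon^j)$. This list has polynomial bit length.

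Let $\tau_i$ be the first time that $B$ reaches $\varepsilon^i$. Let $E_i$ be the event that $B$ reaches $2\varepsilon^i$ between $\tau_i$ and $\tau_{i+1}$. The events $E_1,\dots,E_n$ are independent. Each has probability $(1-\varepsilon)/(2-\varepsilon)$, which is within $\varepsilon/2$ of $1/2$. So their joint law is within total variation distance $n\varepsilon/2$ of $n$ fair coins.

By (1), $B$ reaches $2\varepsilon^i$ after $\tau_{i+1}$ with probability $\varepsilon/2$. If this happens for no $i$, then the plan of the edge $\{i,j\}$ is executed iff both $E_i$ and $E_j$ occur. Writing $I$ for the number of independent sets, we obtain from Theorem 6
$$\big|\,1-\operatorname{cost}(G)-2^{-n}I\,\big|\le n\varepsilon=2^{-n-2}.$$
Rounding recovers $I$. ∎

By scaling $G$ and using binary search, it is also #P-hard under Turing reductions to decide whether unit capital suffices.

## 7 Application to Tracking the Best Expert

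Now there are $N\ge2$ assets or experts. In round $t$ the learner picks a probability vector $w_t$, the adversary picks $x_t\in(0,\infty)^N$, and the capital is multiplied by $w_t\cdot x_t$. Under log loss, $x_{t,i}$ is the probability that expert $i$ assigned to the observed symbol.

Put $W_i:=\prod_{t\le T}x_{t,i}$. For a comparator $\sigma\in\{1,\dots,N\}^T$, put $W_\sigma:=\prod_{t\le T}x_{t,\sigma_t}$. Merging consecutive repetitions in $\sigma$ gives its *itinerary* $(i_0,\dots,i_k)$, where $k$ is the number of switches.

With two risky assets, no single martingale is extremal for all guarantees. One martingale can make both assets double with probability near $1/2$, and another can make at least one double with probability near $1$. For any one martingale, however, these two probabilities sum to at most $1$. We can still find the exact cost of all guarantees of power type.

Fix positive numbers $\eta,\delta_1,\dots,\delta_N$ with sum $1$. Let $g$ be any nonnegative function of itineraries that is positive on those without switches. We require
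$$K_T\ \ge\ g(i_0,\dots,i_k)\;W_\sigma^{\eta}\prod_{i}W_i^{\delta_i}\qquad\text{for all }T\ge1,\ x_{1:T},\ \sigma.\tag{3}$$
Let $u^i$ be the probability vector obtained from $(\delta_1,\dots,\delta_N)$ by adding $\eta$ to coordinate $i$. Let $D$ denote relative entropy, and define
$$A_i:=\sup_{(i_0,\dots,i_k):\ i_0=i}\Big(\ln g(i_0,\dots,i_k)+\sum_{s=1}^kD(u^{i_s}\|u^{i_{s-1}})\Big).$$

**Theorem 12 (Cost with several assets).** *The least initial capital $c\in(0,\infty]$ from which (3) can be attained satisfies*
$$\ln c=\min_w\max_i\big(A_i+D(u^i\|w)\big),$$
*where $w$ ranges over positive probability vectors.*

*Proof.* Logarithms and quotients of vectors are taken coordinatewise. Write
$$\beta:=\ln\Big(W_\sigma^\eta\prod_iW_i^{\delta_i}\Big)=\sum_tu^{\sigma_t}\cdot\ln x_t .$$

*Claim 1: $\ln c\le\max_i(A_i+D(u^i\|w))$ for every $w$.* We use the projection algorithm of [HW01]. Start with $w_1=w$, and after round $t$ set
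$$v_{t,i}:=\frac{w_{t,i}x_{t,i}}{w_t\cdot x_t},\qquad w_{t+1,i}:=\max\{\delta_i,\ \alpha_tv_{t,i}\},$$
where $\alpha_t\in(0,1]$ makes the weights sum to $1$.

The vector $\ln(w_{t+1}/v_t)-\ln\alpha_t$ is nonnegative, and it vanishes wherever $w_{t+1,i}>\delta_i$. Since $u^j_i\ge\delta_i$, it follows that
$$u^j\cdot\ln(w_{t+1}/v_t)\ge D(w_{t+1}\|v_t)\ge0\qquad\text{for all }j.$$
Consequently
$$\beta-\ln\frac{K_T}{K_0}=\sum_tu^{\sigma_t}\cdot\ln\frac{v_t}{w_t}\le\sum_tu^{\sigma_t}\cdot\ln\frac{w_{t+1}}{w_t}.$$
The last sum telescopes between switches. A switch from $i$ to $j$ in round $t\ge2$ leaves the term
$$(u^i-u^j)\cdot\ln w_t=\eta\ln\frac{w_{t,i}}{w_{t,j}}\le\eta\ln\frac{\eta+\delta_i}{\delta_j}=(u^i-u^j)\cdot\ln u^i .$$
The boundary terms are $-u^{i_0}\cdot\ln w$ and $u^{i_k}\cdot\ln w_{T+1}\le u^{i_k}\cdot\ln u^{i_k}$. Collecting terms gives
$$\beta-\ln\frac{K_T}{K_0}\le D(u^{i_0}\|w)+\sum_{s=1}^kD(u^{i_s}\|u^{i_{s-1}}),$$
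which proves the claim.

*Claim 2: For every probability vector $\pi$, with $\bar u:=\sum_i\pi_iu^i$,*
$$\ln c\ge\Psi(\pi):=\sum_{i:\,\pi_i>0}\pi_i\big(A_i+D(u^i\|\bar u)\big).$$
For each $i$, fix an itinerary that starts at $i$ and has $g>0$. Let $0<\varepsilon<\min_i\delta_i$. In the first round, draw the *leader* $i$ from $\pi$ and play $x_1=u^i/\bar u$. The leader then follows its itinerary. When the leader is $i$ and its successor is $j$, play
$$x_t=\begin{cases}u^j/u^i&\text{with probability }\varepsilon\quad(\text{a \emph{jump}: }j\text{ becomes the leader}),\\[4pt] \dfrac{1-\varepsilon\,u^j/u^i}{1-\varepsilon}&\text{with probability }1-\varepsilon\quad(\text{a \emph{wait}}).\end{cases}$$
This is a vector version of the step in [LH14] that either lands exactly on its target or drifts away from it. Stop at the time $\tau$ when the itinerary is complete. Every coordinate of every $x_t$ has conditional mean $1$, so Lemma 1 applies.

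Let $\sigma_t$ be the leader *after* round $t$. The first round adds $D(u^i\|\bar u)$ to $\beta$, and a jump adds $D(u^j\|u^i)$. A wait adds
$$u^i\cdot\ln(1-\varepsilon u^j/u^i)-\ln(1-\varepsilon)=O(\varepsilon^2),$$
because the first-order terms cancel. The expected number of waits is $O(1/\varepsilon)$, so their expected total contribution is $O(\varepsilon)$.

By (3), Lemma 1 and Jensen's inequality,
$$\ln K_0\ge\ln\mathbb E[g\,e^\beta]\ge\mathbb E[\ln g+\beta].$$
Let $\varepsilon\to0$ and then optimize the itineraries. This proves Claim 2.

If some $A_i$ is infinite, Claim 2 gives $c=\infty$. Otherwise we finish as in the computation of channel capacity [Gal68]. Let $\pi$ maximize $\Psi$. The derivative of $\Psi$ at $\pi$ towards the $i$-th vertex of the simplex is $A_i+D(u^i\|\bar u)-\Psi(\pi)$, and it cannot be positive. So the bounds of Claims 1 and 2 meet at $w=\bar u$. ∎

From now on let $\delta_i=(1-\eta)/N$ and $\overline W:=\prod_iW_i^{1/N}$. For $i\ne j$ we then have
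$$D(u^j\|u^i)=\eta\gamma(\eta),\qquad\text{where}\quad\gamma(\eta):=\ln\frac{1+(N-1)\eta}{1-\eta}.$$

**Corollary 13 (Exact cost of switching).** *Let $0<\eta<1$.*

*(a) The least initial capital that secures $W_\sigma^\eta\,\overline W^{1-\eta}$ for all comparators with at most $k$ switches has logarithm*
$$k\eta\gamma(\eta)+D(u^1\|\mathrm{uniform}).$$
*One strategy is optimal for all $k$.*

*(b) Let the comparator pay a logarithmic fee $f>0$ for each of its $k(\sigma)$ switches. Finite capital secures $(e^{-fk(\sigma)}W_\sigma)^\eta\,\overline W^{1-\eta}$ for all $\sigma$ iff*
$$\eta\le\frac{e^f-1}{e^f+N-1}.$$

*Proof.* In (a) every $A_i$ equals $k\eta\gamma(\eta)$, and uniform $w$ and $\pi$ give matching bounds. In (b) we have $A_i=\sup_k k\eta(\gamma(\eta)-f)$, which is finite iff $\gamma(\eta)\le f$. ∎

For $N=2$ and $f=h/2$, the threshold in (b) agrees with that of Corollary 10.

We now pass to regret. Let $K_0=1$. The *regret* against $\sigma$ is $\ln(W_\sigma/K_T)$. The *advantage* of $\sigma$ is $\Gamma(\sigma):=\ln(W_\sigma/\overline W)$, that is, the average log loss of the experts minus the log loss of $\sigma$. Let $\rho(k,\Gamma)$ be the minimax regret over all horizons and all comparators with at most $k$ switches and advantage at most $\Gamma$.

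**Theorem 14 (Minimax regret without a horizon).** *For all $N\ge2$, $k\ge1$ and $\Gamma>0$,*
$$M-2-\tfrac12\ln k\ \le\ \rho(k,\Gamma)\ \le\ M+\ln N,\qquad\text{where}\quad M:=\min_{0<\eta<1}\big((1-\eta)\Gamma+k\eta\gamma(\eta)\big).$$

*Proof.* The function being minimized has derivative $-\Gamma$ at $0$ and diverges at $1$, so it has an interior minimizer $\eta$. Write $\gamma=\gamma(\eta)$. Stationarity gives $\Gamma=k(\gamma+\kappa)$, where
$$\kappa:=\eta\gamma'(\eta)=\frac{N\eta}{(1-\eta)(1+(N-1)\eta)}\le\frac1{1-\eta}.$$
With $\beta$ as in the proof of Theorem 12,
$$\ln W_\sigma=\beta+(1-\eta)\Gamma(\sigma).\tag{4}$$
The upper bound follows from (4) and Corollary 13(a), since $D(u^1\|\mathrm{uniform})\le\ln N$.

For the lower bound, use the martingale of Claim 2 with $\pi$ concentrated on expert $1$ and the itinerary $1,2,1,2,\dots$ with $k$ switches. The first round contributes nothing. A jump from $i$ to $j$ has $x_{t,j}=e^\gamma$, $x_{t,i}=e^{-\gamma}$ and all other entries $1$, so it adds $\gamma$ to $\Gamma(\sigma)$. A wait adds
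$$\varepsilon\Big(1-e^{-\gamma}+\frac{e^\gamma+e^{-\gamma}-2}{N}\Big)+O(\varepsilon^2)=\varepsilon\kappa+O(\varepsilon^2).$$

The number of waits is a sum of $k$ independent geometric variables. Multiplied by $\varepsilon$, it converges in law as $\varepsilon\to0$ to a gamma variable $\xi$ with shape $k$ and rate $1$. Hence $(\Gamma(\sigma),\beta)$ converges in law to $(k\gamma+\kappa\xi,\ k\eta\gamma)$.

For any $\theta>0$, the probability of the event
$$\Gamma-\kappa<\Gamma(\sigma)<\Gamma\quad\text{and}\quad\beta>k\eta\gamma-\theta$$
therefore tends to $\Pr[k-1<\xi<k]$. The density of $\xi$ decreases on this interval, so the limit is at least $k^ke^{-k}/k!\ge1/(e\sqrt k)$.

On this event, (4) gives $\ln W_\sigma\ge M-1-\theta$. A learner with worst-case regret $\rho$ then has $K_\tau\ge e^{M-1-\theta-\rho}$. By Lemma 1,
$$1\ge\frac{e^{M-1-\theta-\rho}}{e\sqrt k}.$$
Let $\theta\to0$. ∎

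For $\Gamma>k$, the choice $1-\eta=k/\Gamma$ gives $M\le k\ln(eN\Gamma/k)$. This is the usual tracking bound with the advantage in place of the horizon.

**Remark 15 (Arbitrary predictors).** The lower bound of Theorem 14 also holds for binary prediction when the learner sees the experts' forecasts and may issue any forecast. To see this, convert the martingales into measures as in [LH14]. Let $P$ be the law of the sequence of jumps and waits, with a fair coin in the first round. Let expert $i$ assign to each outcome its conditional $P$-probability times the corresponding value of $x_{t,i}$. These forecasts sum to $1$ because $x_{t,i}$ has conditional mean $1$. For any predictor $Q$, the quotient $Q/P$ is a nonnegative $P$-martingale and takes the role of the capital. The factor $P$ cancels from both the regret and the advantage.

## 8 Conclusion

Theorem 6 characterizes the attainable guarantees for repeated trading in one security, with a fixed or an unrestricted number of trades, and gives an optimal strategy for each. Theorem 8 makes the criterion explicit for guarantees in terms of the return above a floor. Theorem 11 shows why a formula as simple as the one for a single round trip should not be expected in general.

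For several assets, an oscillating martingale gives the exact cost of every guarantee of power type (Theorem 12). It also determines the horizon-free minimax regret of tracking up to logarithmic additive terms (Theorem 14). We have not characterized arbitrary guarantees with two or more risky assets, where the worst-case martingale depends on the guarantee. That problem remains open.

## A Appendix

### A.1 Notation

- $K_t$ is the capital at time $t$.
- $z$ is a plan, $|z|$ its number of round trips, and $r(z)$ its log return.
- $B^x$ is Brownian motion from $x$, observed until it hits zero.
- $m=e^{-\ell}$ is the price floor.
- $R_k$ is the best log return with $k$ round trips, and $S_h$ the best log return net of fees $h$.
- $D(u\|w):=\sum_iu_i\ln(u_i/w_i)$ is the relative entropy.
- $W_\sigma$ is the wealth of the comparator, and $\overline W$ the geometric mean of the experts' wealths.

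### A.2 Drawdowns and Busy Periods

*Proof of Lemma 2.* By scaling, the first probability does not depend on $x$. Call it $\chi(y)$. The strong Markov property gives $\chi(y+y')=\chi(y)\chi(y')$.

For $y<h$, the value $\chi(y)$ lies between the probability that $B$ reaches $e^y$ before $e^{y-h}$ and the probability that it reaches $e^y$ before $e^{-h}$. By (1), both are $1-\mu y+O(y^2)$. Hence $\chi(y)=\lim_n\chi(y/n)^n=e^{-\mu y}$.

The second probability is multiplicative for the same reason. For $y<h$, it lies between the probabilities of reaching $e^{-y}$ before $e^{h-y}$ and before $e^h$. Both are $1-\lambda y+O(y^2)$, so it equals $e^{-\lambda y}$. ∎

*Proof of Lemma 3.* Let one busy period have $U$ jumps of total size $S$. Put $\phi:=\mathbb E[v^Ue^{-sS}]$ for $0\le v<1$ and $s\ge0$. If the first jump has size $y$, then the descent through this distance is interrupted by a Poisson number of independent busy periods, with mean $\lambda y$. Therefore
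$$\phi=v\int_0^\infty\mu e^{-\mu y}e^{-sy}e^{\lambda y(\phi-1)}\,dy=\frac{v\mu}{\lambda+\mu+s-\lambda\phi}.$$
By Lagrange inversion, the coefficient of $v^n$ in $\phi^j$ is
$$\frac jn\binom{2n-j-1}{n-j}\frac{\mu^n\lambda^{n-j}}{(\lambda+\mu+s)^{2n-j}}.$$
This is the Laplace transform of $b_{j,n}$ at $s$. ∎
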